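# Proximal Linearized Iteratively Reweighted Algorithms with Irregular Majorizers: An Exact Convergence Criterion for Kurdyka–Łojasiewicz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yeo and Kang proved that the proximal linearized iterative convex majorization–minimization method (PL-ICMM) converges on coercive definable problems when the gradients of all majorizers share one Lipschitz constant. We determine how far this assumption can be weakened. We suppose only that, near the contact point, the error of the $k$-th majorizer is at most $K_k$ times the distance raised to the power $1+\nu$. Here $0<\nu\le1$, and $K_k\ge1$ may be unbounded or infinite. For coercive Kurdyka–Łojasiewicz (KL) problems with a suitably normalized desingularizing function, we give a series criterion on $S_k=\sum_{i<k}K_i^{-1/\nu}$ under which the iterates have finite length and converge to a critical point. Whenever the criterion fails, there is a planar convex problem with the same desingularizing function on which the iterates can accumulate on a whole circle. For $\nu=1$, convergence is guaranteed on all coercive KL problems exactly when $\liminf S_k/k>0$, on all semialgebraic ones exactly when $S_k=k^{1-o(1)}$, and on all those with KL exponent $1/2$ exactly when $S_k/\log k\to\infty$.

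**Keywords:** iterative reweighted algorithm; majorization–minimization; nonconvex optimization; nonsmooth majorizer; Kurdyka–Łojasiewicz property

**MSC:** 65K10; 65K05; 90C26

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+p(x)+h(g(x)).\tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $p:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.) and convex. The map $g:\mathbb R^n\to\mathbb R^m$ has convex coordinates, $h:\operatorname{Im}(g)\to\mathbb R$ is locally Lipschitz, and $F$ is coercive. We do not assume that $f$ is convex or that $h$ is differentiable. A typical instance is the sparse regression problem

$$\min_x\ \tfrac12\|Ax-b\|^2+\sum_i\log(1+|x_i|).$$

Ochs et al. [2] unified the iteratively reweighted algorithms for such problems. In their framework, each step replaces $h$ by a convex majorizer that touches it at the current point. Yeo and Kang [1] also linearized $f$ and added a proximal term, which gives the PL-ICMM. Their main result ([1], Theorem 2) states that the iterates have finite length and converge to a critical point. The algorithm accepts any convex nondecreasing majorizer, but the theorem does not. It requires $\nabla h$ to be locally Lipschitz, and the gradients of all majorizers to have a common Lipschitz constant.

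This requirement comes from the relative error condition of Attouch et al. [3], and later work keeps some form of it. The variable metric method of [4] uses uniformly bounded metrics. The abstract theorems of [5,6] allow the error constant and the decrease constant to vary, provided that their ratio stays bounded. For nonsmooth models, Bolte and Pauwels [7] and Mukkamala et al. [8] proved convergence of the whole sequence under uniform regularity assumptions on the model. Drusvyatskiy et al. [9] allowed a general, but fixed, bound on the model error and obtained stationarity of cluster points. Recent extensions treat approximate subgradients [10] and variable Bregman majorizers [11]. In another direction, the classical spacer step theorem [12] permits arbitrary descent steps between regular ones, but it concerns cluster points only. To our knowledge, no earlier result identifies how irregular the majorizers may be if the whole sequence is to converge.

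We answer this question for majorizers whose error is locally at most $K_k\|u-g(x^k)\|^{1+\nu}$, with an arbitrary sequence $K_k\in[1,\infty]$. Theorem 1 gives a sufficient condition for finite length. Theorem 2 shows that the same condition is necessary for convergence on the class of problems with a given normalized desingularizing function. For $\nu=1$ and $S_k=\sum_{i<k}1/K_i$, the outcome is as follows.

| Class of problems (1) | Convergence is guaranteed on the class if and only if |
|---|---|
| $F$ is a KL function | $\liminf S_k/k>0$ |
| $F$ is semialgebraic | $\log S_k/\log k\to1$ |
| KL exponent $\theta\in(1/2,1)$ | $\sum_k k^{-1/2}(1+S_k)^{-1/(4\theta-2)}<\infty$ |
| KL exponent $1/2$ | $S_k/\log k\to\infty$ |

The setting of [1] corresponds to bounded $K_k$, and in that case our result is close to [7,8]. What is new is the treatment of unbounded or infinite $K_k$ and of $\nu<1$, together with the converse. For example, on a semialgebraic problem it suffices that about $k/\log k$ of the first $k$ majorizers be uniformly regular. The others may be arbitrary.

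The proof avoids the relative error condition. We first bound the function values, and then pass from values to length by an inequality of Copson–Stechkin type [13]. We also use three known devices: the descent principle for slopes [9,14], the uniformization of the KL inequality [15], and comparison with a one-dimensional worst-case dynamic [16,17].

Section 2 collects the preliminaries and recalls the PL-ICMM. Section 3 states the criterion and proves convergence. Section 4 proves the converse and derives the thresholds. Section 5 concludes.

## 2. Background

### 2.1. Mathematical Preliminary

The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. We write $\hat\partial F$ and $\partial F$ for the regular and limiting subdifferentials [18]. A point $z$ is critical if $0\in\partial F(z)$. By Fermat's rule and the sum rule ([18], Theorem 10.1 and Exercise 10.10), for $y\in\operatorname{dom}F$ and $s>0$,

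$$y\text{ locally minimizes }F+s\|\cdot-z\|\quad\Longrightarrow\quad\operatorname{dist}(0,\partial F(y))\le s.\tag{2}$$

**Definition 1.** *A desingularizing function is a continuous concave function $\phi:[0,\eta]\to[0,\infty)$ with $\phi(0)=0$ that is $C^1$ on $(0,\eta]$ and has $\phi'>0$. We say that $F$ has the KL property with $\phi$ at $z\in\operatorname{dom}F$ if there are $C>0$, $\eta'\in(0,\eta]$ and a neighborhood $U$ of $z$ such that*

$$C\phi'(F(y)-F(z))\operatorname{dist}(0,\partial F(y))\ge1$$

*for all $y\in U$ with $0<F(y)-F(z)<\eta'$. We call $F$ a KL function if at every critical point this holds for some $\phi$. It has KL exponent $\theta\in[0,1)$ if $\phi(r)=r^{1-\theta}$ works at every critical point.*

Proper l.s.c. functions definable in an o-minimal structure are KL functions. For semialgebraic functions, $\phi$ can be taken to be a power at each point [19,20].

Part (a) of the next lemma is a form of the Copson–Stechkin inequality [13]. We include the short proof.

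**Lemma 1.** *Let $\{r_k\}_{k\ge1}$ be nonincreasing with limit $0$. Then:*

*(a) $\sum_{i\ge2k}\sqrt{r_i-r_{i+1}}\le2\sum_{i\ge k}\sqrt{r_i/i}$ for every $k\ge1$.*

*(b) $\sum_{k\ge1}\sqrt{r_k/k}\le4\sum_{j\ge0}\sqrt{2^j(r_{2^j}-r_{2^{j+1}})}$.*

*(c) If $\sum_k\sqrt{r_k/k}<\infty$, then $kr_k\to0$.*

**Proof.** By the Cauchy–Schwarz inequality and monotonicity,

$$\sum_{i=2N}^{4N-1}\sqrt{r_i-r_{i+1}}\le\sqrt{2Nr_{2N}}\le2\sum_{i=N}^{2N-1}\sqrt{r_i/i}.$$

Summing over $N=k,2k,4k,\dots$ gives (a), and the second inequality gives (c).

The left side of (b) is at most $\sum_j2^{j/2}\sqrt{r_{2^j}}$. Moreover, $\sqrt{r_{2^j}}\le\sum_{i\ge j}\sqrt{r_{2^i}-r_{2^{i+1}}}$. Exchanging the sums and using $\sum_{j\le i}2^{j/2}\le4\cdot2^{i/2}$ proves (b). $\square$

### 2.2. Proximal Linearized Iterative Convex Majorization–Minimization Method

A *majorizer at $x^k$* is a function $h_k:\operatorname{Im}(g)\to\mathbb R\cup\{\infty\}$ such that

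$$h_k\ge h,\qquad h_k(g(x^k))=h(g(x^k)),\qquad h_k\circ g\text{ is convex and l.s.c.}$$

In [1,2], the convexity of $h_k\circ g$ is ensured by taking $h_k$ convex and nondecreasing. The majorizers in our counterexamples have both properties.

**Algorithm 1** PL-ICMM [1].

> **Initialization** Choose $x^0\in\operatorname{dom}F$ and $\alpha>L/2$.
>
> **For** $k=0,1,2,\dots$, choose a majorizer $h_k$ at $x^k$, and let $x^{k+1}$ minimize
>
> $$Q_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+p(x)+h_k(g(x))+\frac\alpha2\|x-x^k\|^2.$$

The function $Q_k$ is proper, l.s.c. and strongly convex, so $x^{k+1}$ is well defined.

## 3. Proposed Criterion

### 3.1. Irregular Majorizers

Fix $\nu\in(0,1]$ and $\rho_0\in(0,1]$. We measure the majorizers by numbers $K_k\in[1,\infty]$ such that

$$h_k(g(x))-h(g(x))\le K_k\|g(x)-g(x^k)\|^{1+\nu}\qquad\text{whenever }\|x-x^k\|\le\rho_0.\tag{3}$$

The value $K_k=\infty$ means that nothing is required at step $k$. Set

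$$q=1+\frac1\nu\ge2,\qquad b_k=K_k^{-1/\nu}\in[0,1],\qquad S_k=\sum_{i=0}^{k-1}b_i.$$

Condition (3) involves no derivatives. In [1], the gradients $\nabla h$ and $\nabla h_k$ agree at $g(x^k)$ and are uniformly Lipschitz on a compact convex set. We understand this set to contain the images under $g$ of balls of a fixed radius around the iterates. Then (3) holds with $\nu=1$ and constant $K_k$.

We call a desingularizing function *normalized* if

$$m_\phi:=\inf_{0<r\le\eta}r\,\phi'(r)^q>0.\tag{4}$$

Adding $r^{1-1/q}$ to $\phi$ preserves the KL property and ensures (4). The power $r^{1-\theta}$ is normalized exactly when $\theta\ge1/q$, which includes all $\theta\ge1/2$.

For normalized $\phi$, the function

$$H(r)=\int_r^\eta\phi'(t)^q\,dt$$

is a decreasing bijection from $(0,\eta]$ onto $[0,\infty)$. Let $R$ be its inverse. Then $R$ is positive and decreases to $0$, and

$$V(\sigma):=\sqrt{-R'(\sigma)}=\phi'(R(\sigma))^{-q/2}\tag{5}$$

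is nonincreasing. Our criterion is

$$\sum_{k=1}^\infty\sqrt{\frac{R(cS_k)}{k}}<\infty\qquad\text{for every }c>0.\tag{C}$$

Since $R$ is positive, (C) implies that $S_k\to\infty$.

### 3.2. Convergence Analysis of the PL-ICMM

In this subsection, $\{x^k\}$ is generated by Algorithm 1 with majorizers satisfying (3). We write $\Delta_k=F(x^k)-F(x^{k+1})$. The first estimate is a variant of ([1], Proposition 4) and does not use (3).

**Proposition 1** (sufficient decrease)**.** *Let $\kappa=\min\{1,2-L/\alpha\}>0$. For all $k$,*

$$\Delta_k\ge\kappa\bigl(F(x^k)-\min Q_k\bigr)\ge\frac{\kappa\alpha}2\|x^{k+1}-x^k\|^2.\tag{6}$$

**Proof.** Let $D=F(x^k)-\min Q_k$ and $\ell=\|x^{k+1}-x^k\|$. Since $Q_k(x^k)=F(x^k)$, strong convexity gives $D\ge\alpha\ell^2/2$. The descent lemma for $f$ and the inequality $h\le h_k$ give

$$F(x^{k+1})\le\min Q_k+\frac{L-\alpha}2\ell^2.$$

Hence $\Delta_k\ge D-(L-\alpha)_+D/\alpha=\kappa D$. $\square$

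By coercivity, $\{x^k\}$ is bounded and $F(x^k)$ decreases to a finite limit $F^*$. Let $\Omega$ be the compact set of cluster points. Lower semicontinuity gives $F\le F^*$ on $\Omega$. Put

$$r_k=F(x^k)-F^*,\qquad\Omega_0=\{z\in\Omega:\ F(z)=F^*,\ 0\in\partial F(z)\}.$$

The next proposition takes the place of the relative error condition.

**Proposition 2** (guaranteed decrease)**.** *There is $c_1>0$ with the following property. Let $k\ge0$, $s>0$ and $0<\rho\le\rho_0$. Suppose that $\operatorname{dist}(0,\partial F(y))>s$ for every $y$ with*

$$\|y-x^k\|<\rho\quad\text{and}\quad F(x^k)-s\rho<F(y)\le F(x^k).$$

*Then $\Delta_k\ge c_1\min\{s\rho,\ b_ks^q\}$.*

**Proof.** We may assume that $K_k<\infty$. Let $L_g$ be a Lipschitz constant of $g$ on a ball containing all points within distance $1$ of the iterates. Set $A=(L+\alpha)/2+L_g^{1+\nu}$. By (3), the Lipschitz continuity of $\nabla f$ and $K_k\ge1$,

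$$Q_k(y)\le F(y)+AK_k\|y-x^k\|^{1+\nu}\qquad\text{for }\|y-x^k\|\le\rho_0.\tag{7}$$

Let $t=\min\{\rho,(s/(2AK_k))^{1/\nu}\}$. Let $y$ minimize $F+s\|\cdot-x^k\|$ on the closed ball of radius $t$ around $x^k$. Then

$$F(y)\le F(x^k)-s\|y-x^k\|.$$

If $F(y)>F(x^k)-st$, then $y$ lies in the open ball, and (2) contradicts the hypothesis. Therefore $F(y)\le F(x^k)-st$. By (7),

$$F(x^k)-\min Q_k\ge st-AK_kt^{1+\nu}\ge\frac{st}2=\frac12\min\{s\rho,\ (2A)^{-1/\nu}b_ks^q\}.$$

The claim follows from (6). $\square$

For $\nu=1$, this decrease is proportional to $K_k^{-1}$. Tracking the constants through the relative error estimate of [1] would give only $K_k^{-2}$, which is too weak for the exact thresholds.

At this stage we do not know that the cluster points are critical, or that $F$ is constant on $\Omega$. The following lemma handles both possibilities.

**Lemma 2.** *For each $z\in\Omega\setminus\Omega_0$, there is $s\in(0,1]$ such that $\operatorname{dist}(0,\partial F(y))>s$ whenever $\|y-z\|<s$ and $|F(y)-F^*|<s$.*

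**Proof.** Otherwise there are $y_i\to z$ with $F(y_i)\to F^*$, and $\xi_i\in\partial F(y_i)$ with $\xi_i\to0$. By the definition of $\partial F$, we may assume that $\xi_i\in\hat\partial F(y_i)$.

The function $F-p$ is Lipschitz near $z$, say with constant $\Lambda$. For large $i$, the convexity of $p$ gives

$$\langle\xi_i,z-y_i\rangle\le\liminf_{t\downarrow0}\frac{F(y_i+t(z-y_i))-F(y_i)}t\le p(z)-p(y_i)+\Lambda\|z-y_i\|.$$

Thus $\limsup p(y_i)\le p(z)$, and so $F^*\le F(z)$. It follows that $F(z)=F^*$, and then $0\in\partial F(z)$. This contradicts $z\notin\Omega_0$. $\square$

**Proposition 3** (uniform KL inequality)**.** *Suppose that $F$ has the KL property with $\phi$ at every point of $\Omega_0$. Then there are $C_0,\delta>0$ such that*

$$C_0\phi'(F(y)-F^*)\operatorname{dist}(0,\partial F(y))\ge1\tag{8}$$

*whenever $\operatorname{dist}(y,\Omega)<\delta$ and $0<F(y)-F^*<\delta$.*

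*If $F$ is a KL function, a normalized $\phi$ satisfying the hypothesis exists. If $F$ is semialgebraic, one may take $\phi(r)=r^{1-\theta}$ for some $\theta\in(1/q,1)$.*

**Proof.** We use the covering argument of [15]. Every $z\in\Omega$ has an open neighborhood on which (8) holds with constants depending on $z$. For $z\in\Omega_0$, this is the hypothesis. For $z\notin\Omega_0$, it follows from Lemma 2 and $\phi'\ge\phi'(\eta)>0$, whatever $\phi$ is. A finite subcover of $\Omega$ gives uniform constants.

If the points $z\in\Omega_0$ have different functions $\phi_z$, take a finite subcover first. On a common interval, let $\phi$ be the sum of $r^{1-1/q}$ and the finitely many $\phi_z$ that occur. Then (8) holds, and in particular $F$ has the KL property with $\phi$ on $\Omega_0$. If all these $\phi_z$ are powers, then $\phi'(r)=O(r^{-\theta})$ for some $\theta\in(1/q,1)$. $\square$

**Proposition 4** (decay of the values)**.** *Let $\phi$ be normalized, and let $F$ have the KL property with $\phi$ at every point of $\Omega_0$. If $S_k\to\infty$, there is $c>0$ such that $r_k\le2R(cS_k)$ for all large $k$.*

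**Proof.** We may assume that $r_k>0$ for all $k$. For large $k$, put

$$s=\frac1{2C_0\phi'(r_k/2)},\qquad\rho=\frac{r_k}{2s}.$$

By concavity, $\rho=C_0r_k\phi'(r_k/2)\le2C_0\phi(r_k/2)$, which tends to $0$. Also, $\operatorname{dist}(x^k,\Omega)\to0$.

Hence, for all $k$ beyond some $k_0$, we have $\rho\le\rho_0$, and (8) applies to every $y$ with $\|y-x^k\|<\rho$ and $r_k/2<F(y)-F^*\le r_k$. Since $\phi'$ is nonincreasing, it gives $\operatorname{dist}(0,\partial F(y))\ge2s$. Proposition 2 now yields

$$\Delta_k\ge c_1\min\{r_k/2,\ b_ks^q\}.$$

Using (4) and $b_k\le1$, we obtain

$$H(r_{k+1}/2)-H(r_k/2)\ge\frac{\Delta_k}2\phi'(r_k/2)^q\ge\frac{c_1}2\min\{m_\phi,\ (2C_0)^{-q}b_k\}\ge2cb_k$$

for a constant $c>0$. Summation gives $H(r_k/2)\ge2c(S_k-S_{k_0})$. The right side is at least $cS_k$ for large $k$, and the claim follows. $\square$

We can now prove the main result.

**Theorem 1.** *Consider problem (1) under the assumptions of Section 1. Let $\{x^k\}$ be generated by Algorithm 1 with majorizers satisfying (3). Let $\phi$ be normalized, and suppose that $F$ has the KL property with $\phi$ at every critical point, or merely at every point of $\Omega_0$. If (C) holds, then*

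$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,$$

*and $\{x^k\}$ converges to a critical point $x^*$ of $F$. Moreover, there are $c,C>0$ such that, for all large $k$,*

$$0\le F(x^k)-F(x^*)\le2R(cS_k),\qquad\sup_{j\ge2k}\|x^j-x^*\|\le C\sum_{i\ge k}\sqrt{\frac{R(cS_i)}i}.\tag{9}$$

**Proof.** Condition (C) implies that $S_k\to\infty$. By (6), Lemma 1(a) and Proposition 4, for large $k$,

$$\sum_{i\ge2k}\|x^{i+1}-x^i\|\le\sqrt{\frac2{\kappa\alpha}}\sum_{i\ge2k}\sqrt{r_i-r_{i+1}}\le\frac4{\sqrt{\kappa\alpha}}\sum_{i\ge k}\sqrt{\frac{R(cS_i)}i}<\infty.$$

Thus the sequence has finite length and a limit $x^*$. It remains to show that $x^*\in\Omega_0$.

Suppose not. Take $s$ from Lemma 2 with $z=x^*$, and let $\rho=\min\{\rho_0,s/2\}$. The hypothesis of Proposition 2 then holds for all large $k$, so

$$\Delta_k\ge c_1\min\{s\rho,s^q\}\,b_k.$$

This is impossible, because $\sum\Delta_k<\infty$ and $\sum b_k=\infty$. Hence $x^*$ is critical and $F(x^*)=F^*$, which also gives (9). $\square$

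**Remark 1.** At an index with $K_k=\infty$, the proof uses only the inequality $\Delta_k\ge a\|x^{k+1}-x^k\|^2$ with a fixed $a>0$. Such a step may therefore be replaced by any update that passes this test. In this form, Theorem 1 is a spacer step theorem for convergence of the whole sequence.

## 4. Counterexamples and Discussion

### 4.1. Necessity of the Criterion

When (C) fails, the majorizers can turn each small decrease of $F$ into a sideways step whose length is comparable to the square root of that decrease. We arrange for these steps to have an infinite sum.

**Theorem 2.** *Let $\nu\in(0,1]$, $\alpha>0$ and $K_k\in[1,\infty]$ be given, and let $\phi$ be normalized. Suppose that (C) fails. Then there are a problem (1) in $\mathbb R^2$ and a run of Algorithm 1 with the following properties:*

*(a) $f=0$, $h=0$, and $g$ is linear. The function $F=p$ is convex, $C^1$ and coercive, and it has the KL property with $\phi$ at every critical point. It is semialgebraic if $\phi$ is.*

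*(b) Each $h_k$ is convex, nondecreasing and $C^1$, with $\nabla h_k(g(x^k))=0$. Its gradient is $\nu$-Hölder with a finite constant not exceeding $K_k$, and (3) holds.*

*(c) The set of cluster points of $\{x^k\}$ is the unit circle.*

**Proof.** We may decrease the $K_k$ as long as (C) still fails. We use this to arrange that all $b_k>0$ and that $S_k\to\infty$.

- If $S_k\to\infty$, replace $b_k$ by $\max\{b_k,2^{-k}\}$. This at most doubles $S_k$ for large $k$, so the series still diverges after $c$ is halved.
- If $S_k$ is bounded, replace $b_k$ by $\max\{b_k,1/((k+2)\log(k+2))\}$. Then $S_k\to\infty$ and $S_k=O(\log\log k)$. By (4), $H(1/k)\ge m_\phi\log(\eta k)$. Hence $R(S_k)\ge1/k$ for large $k$, and the series diverges.

Let $y_0=\phi(\eta)$, and let $\Phi$ be the inverse of $\phi$ on $[0,y_0]$. By (4), $\Phi'(0)=0$. Extend $\Phi$ by zero to the left, and affinely with slope $\bar s=\Phi'(y_0)$ to the right. Then $\Phi$ is convex, nondecreasing and $C^1$. Define

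$$F(x)=p(x)=\Phi(\|x\|-1).$$

The critical points of $F$ form the closed unit disc. Also, $\phi'(F(x))\|\nabla F(x)\|=1$ whenever $0<F(x)<\eta$. Thus $F$ has the properties in (a).

Fix $c>0$ for which the series in (C) diverges. Decreasing $c$ preserves divergence, so we may assume that

$$3c\,\alpha\,\bar s^{\,q-2}\le\tfrac14.\tag{10}$$

*Step 1: the time steps.* We construct $0=\sigma_0<\sigma_1<\cdots$ whose increments $t_k=\sigma_{k+1}-\sigma_k$ satisfy

$$\frac{cb_k}2\le t_k\le3c,\qquad\sum_kV(\sigma_{k+1})\sqrt{t_k}=\infty.\tag{11}$$

Let $D_j=R(cS_{2^j})-R(cS_{2^{j+1}})$. By Lemma 1(b), $\sum_j\sqrt{2^jD_j}=\infty$.

For $j\ge2$, divide the interval $[cS_{2^j},cS_{2^{j+1}}]$ in two ways: into $2^{j-2}$ parts of equal length, and into $2^{j-2}$ parts on which $R$ drops equally. Take the common refinement, and repeat endpoints if necessary to obtain exactly $2^{j-1}$ parts. Label the endpoints in order as $\tau_k$, for $2^{j-1}\le k\le2^j$. The labels for consecutive values of $j$ are consistent. Put $\tau_0=0$ and $\tau_1=\tau_2$. For all $k$, we then have

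$$0\le\tau_{k+1}-\tau_k\le4c,\qquad\tau_k\ge cS_k.$$

In block $j$, the drops of $R$ sum to $D_j$, and each is at most $2^{2-j}D_j$. Their square roots therefore sum to at least $\sqrt{2^{j-2}D_j}$. By (5),

$$\sum_kV(\tau_k)\sqrt{\tau_{k+1}-\tau_k}\ge\sum_k\sqrt{R(\tau_k)-R(\tau_{k+1})}=\infty.$$

Replacing $V(\tau_k)$ by $V(\tau_{k+1})$ changes the partial sums by at most $2\sqrt c\,V(0)$, so the series still diverges. Now set $\sigma_k=(\tau_k+cS_k)/2$. Then $\sigma_k\le\tau_k$ and $t_k=(\tau_{k+1}-\tau_k+cb_k)/2$, which gives (11).

*Step 2: the radii.* Define $y_{k+1}\in(0,y_k)$ as the unique solution of

$$y_{k+1}+t_k\Phi'(y_{k+1})^{q-1}=y_k.$$

Since $\sum t_k=\infty$, we have $y_k\to0$.

The function $Y=\phi\circ R$ satisfies $Y(0)=y_0$ and $Y'=-\Phi'(Y)^{q-1}$. We claim that $y_k\ge Y(\sigma_k)$ for all $k$. Indeed, if $y_{k+1}<Y(\sigma_{k+1})$, then

$$Y(\sigma_k)\ge Y(\sigma_{k+1})+t_k\Phi'(Y(\sigma_{k+1}))^{q-1}>y_k,$$

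so the claim follows by induction.

Put

$$s_k=\Phi'(y_{k+1}),\qquad\delta_k=y_k-y_{k+1},\qquad\varepsilon_k=s_k\delta_k=t_ks_k^q.$$

The claim and (5) give $\sqrt{\varepsilon_k}\ge V(\sigma_{k+1})\sqrt{t_k}$. Hence

$$\varepsilon_k\to0,\qquad\sum_k\sqrt{\varepsilon_k}=\infty.\tag{12}$$

*Step 3: the iterates.* Let $B=1+y_0$, and choose $\beta>0$ with $\beta^2(\bar sB/2+\alpha B^2)=1/4$. Define

$$\vartheta_k=\arctan(\beta\sqrt{\varepsilon_k}),\qquad\Theta_k=\sum_{i<k}\vartheta_i,\qquad x^k=(1+y_k)(\cos\Theta_k,\sin\Theta_k).$$

By (12), $\Theta_k\to\infty$ and $\vartheta_k\to0$. Together with $y_k\to0$, this proves (c).

Write $d^k=x^{k+1}-x^k$ and $v^k=-\nabla p(x^{k+1})-\alpha d^k$. We have $\nabla p(x^{k+1})=s_kx^{k+1}/\|x^{k+1}\|$. The inequality $1-\cos\vartheta\le\vartheta^2/2$ gives

$$-\langle\nabla p(x^{k+1}),d^k\rangle\ge\varepsilon_k-\frac{\bar sB}2\vartheta_k^2,\qquad\|d^k\|^2\le\delta_k^2+B^2\vartheta_k^2.$$

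By (10), $\alpha\delta_k^2=\alpha t_ks_k^{q-2}\varepsilon_k\le\varepsilon_k/4$. Since $\vartheta_k^2\le\beta^2\varepsilon_k$, it follows that

$$\langle v^k,d^k\rangle\ge\frac{\varepsilon_k}2>0,\qquad\|v^k\|\le\|v^k+\alpha d^k\|=s_k.\tag{13}$$

The second inequality is a consequence of the first.

*Step 4: the majorizers.* Choose $M>0$ with $M^{1+\nu}=(4/c)^\nu$, and let $g(x)=M(x,-x)\in\mathbb R^4$. Set

$$a^k=M^{-1}\bigl((v^k)_+,(-v^k)_+\bigr)\in\mathbb R^4_+,$$

with positive parts taken coordinatewise. Then $\langle a^k,g(x)\rangle=\langle v^k,x\rangle$ and $\|a^k\|=\|v^k\|/M$. Define

$$h_k(u)=\frac{\langle a^k,u-g(x^k)\rangle_+^{1+\nu}}{(1+\nu)\langle v^k,d^k\rangle^\nu}.$$

This function is convex, nondecreasing and nonnegative. It vanishes at $g(x^k)$ together with its gradient, so it is a majorizer of $h=0$. By (11), (13) and $q\nu=1+\nu$, the Hölder constant of $\nabla h_k$ is at most

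$$\frac{\|a^k\|^{1+\nu}}{\langle v^k,d^k\rangle^\nu}\le M^{-1-\nu}\Bigl(\frac2{t_k}\Bigr)^\nu\le b_k^{-\nu}=K_k.$$

This proves (b).

Finally, $\nabla(h_k\circ g)(x^{k+1})=v^k$. Therefore

$$\nabla Q_k(x^{k+1})=\nabla p(x^{k+1})+v^k+\alpha d^k=0,$$

and $\{x^k\}$ is a run of Algorithm 1. $\square$

### 4.2. Exact Thresholds

Call $(\nu,\{K_k\})$ *safe* for a class of problems (1) if, on every problem of the class, every run of Algorithm 1 that satisfies (3) converges.

**Corollary 1.** *The pair $(\nu,\{K_k\})$ is safe:*

*(a) for KL exponent $\theta\in(1/q,1)$ if and only if $\sum_kk^{-1/2}(1+S_k)^{-1/(2q\theta-2)}<\infty$;*

*(b) for KL exponent $1/q$ if and only if $S_k/\log k\to\infty$;*

*(c) for semialgebraic $F$ if and only if $\nu=1$ and $\log S_k/\log k\to1$;*

*(d) for KL functions $F$ if and only if $\nu=1$ and $\liminf S_k/k>0$.*

*In every safe case, the iterates have finite length and their limit is critical.*

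**Proof.** (a) For $\phi(r)=r^{1-\theta}$, integration gives $R(\sigma)\asymp(1+\sigma)^{-1/(q\theta-1)}$. So (C) is the stated condition, and Theorems 1 and 2 apply.

(b) Here $R(\sigma)=\eta e^{-c'\sigma}$ for some $c'>0$. If $S_k/\log k\to\infty$, then (C) holds. Conversely, (C) and Lemma 1(c) give $ke^{-cS_k}\to0$ for every $c>0$. This forces $S_k/\log k\to\infty$.

(c) If the condition holds, the series in (a) converges for every $\theta\in(1/2,1)$. Proposition 3 and Theorem 1 then apply.

Conversely, suppose that the pair is safe. By Theorem 2, the series in (a) converges for every rational $\theta\in(1/q,1)$. Lemma 1(c) gives $1+S_k\ge k^{q\theta-1}$ for large $k$. Letting $\theta\uparrow1$ shows that $\liminf\log S_k/\log k\ge q-1$. Since $S_k\le k$ and $q\ge2$, we conclude that $q=2$ and $\log S_k/\log k\to1$.

(d) Let $\nu=1$ and $\liminf S_k/k>0$, and take $\phi$ from Proposition 3. Since $q=2$, we have $V=-(\phi\circ R)'$. Thus $V$ is integrable as well as nonincreasing. For every $c>0$, Lemma 1(b) gives

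$$\sum_k\sqrt{R(ck)/k}\le4\sqrt c\sum_j2^jV(c2^j)<\infty.$$

Hence (C) holds, and Theorem 1 applies.

Conversely, $\nu=1$ is necessary by (c). Suppose that $\liminf S_k/k=0$. For $j\ge1$, choose $k_j\ge4^j$ with $S_{k_j}\le T_j:=4^{-j}k_j$. Define

$$V(\sigma)=\sum_{j\ge1}\frac{2^{-j}}{T_j}e^{-\sigma/T_j},\qquad R(\sigma)=\int_\sigma^\infty V^2,\qquad\phi(R(\sigma))=\int_\sigma^\infty V,$$

with $\phi(0)=0$. Then $\phi'(R(\sigma))=1/V(\sigma)$. So $\phi$ is a desingularizing function on $[0,R(0)]$, and $H(R(\sigma))=\sigma$.

Since $T_j\ge1$, we have $V(\sigma+t)\ge e^{-t}V(\sigma)$ for $t\ge0$. Hence $R\ge V^2/2$, which is (4). Keeping only the $j$-th term of $V$ gives

$$R(S_{k_j})\ge R(T_j)\ge\frac{e^{-2}4^{-j}}{2T_j}=\frac{e^{-2}}{2k_j}.$$

By Lemma 1(c), (C) fails. Theorem 2 then shows that the pair is not safe. $\square$

Part (d) with constant $K_k$ recovers ([1], Theorem 2) under the standing assumptions of that paper, where $F$ is definable and hence a KL function. Part (d) also covers random majorizers. If $\nu=1$ and the $K_k$ are independent and identically distributed with $\mathbb P(K_0<\infty)>0$, the strong law of large numbers gives almost sure convergence. No moment condition is needed.

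**Remark 2** (power growth)**.** Suppose that $F$ has KL exponent $\theta\in(1/q,1)$ and that $K_k=O(k^\gamma)$, where

$$0\le\gamma<2\nu-(1+\nu)\theta.$$

Then Corollary 1(a) applies, and (9) gives

$$F(x^k)-F(x^*)=O(k^{-\mu}),\qquad\|x^k-x^*\|=O(k^{-(\mu-1)/2}),\qquad\mu=\frac{\nu-\gamma}{(1+\nu)\theta-\nu}>1.$$

For $\nu=1$ and $\gamma=0$, these are the usual KL rates [5,20]. For $\nu=1$, the threshold is $\gamma<2-2\theta$. For constant $K_k$, it is $\theta<2\nu/(1+\nu)$.

**Remark 3** (semialgebraic families)**.** The Lipschitz assumption of [1] cannot be replaced by a common Hölder constant, even if the whole family of majorizers is semialgebraic. Take rational $\nu<1$, rational $\theta\in[2/q,1)$ and $\phi(r)=r^{1-\theta}$. Then

$$V(\sigma)\asymp(1+\sigma)^{-q\theta/(2q\theta-2)}$$

is not integrable, so (11) holds with $K_k=1$ and $t_k=c$. Steps 2–4 of the proof of Theorem 2 now express $h_k(u)$ as one semialgebraic function of $(x^k,u)$.

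### 4.3. Separable Majorizers

Reweighted algorithms usually use majorizers that are sums of functions of one variable, and those in Theorem 2 are not of this form. The next example shows that separability does not improve the power threshold $2-2\theta$ for the exponents $\theta=1-1/N$. It is in the spirit of Powell's cycling examples for coordinate descent [21].

**Proposition 5.** *Let $N\ge2$ be an integer, and let $\theta=1-1/N$. There is a problem (1) with $n=3$ and $m=2$ whose objective is semialgebraic, has KL exponent $\theta$, and has the following property. For every $\alpha>L/2$, some run of Algorithm 1 with separable, convex, nondecreasing majorizers satisfies (3) with $\nu=1$ and $K_k=O(k^{2-2\theta})$, and does not converge.*

**Proof.** Let $p$ be the indicator of the box $X=[-1,1]\times[0,1]^2$, and let

$$f(x)=(2+x_1)x_2^N+(2-x_1)x_3^N$$

near $X$. Multiply $f$ by a smooth cutoff away from $X$, so that its gradient is globally Lipschitz. Take $h=0$ and $g(x)=(-x_2,-x_3)$.

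Let $x\in X$ and $\xi\in\partial F(x)$. Since $(x_1,0,0)\in X$, we have $\langle\xi,(0,x_2,x_3)\rangle\ge NF(x)$. Also, $\|(x_2,x_3)\|\le\sqrt2F(x)^{1/N}$. Thus $\|\xi\|\ge NF(x)^\theta/\sqrt2$, and $F$ has KL exponent $\theta$.

We index the run from a large $k_0$. Prescribe $x^k=(w_k,y_k,z_k)$ by

$$y_k^N=\frac{2+\sin\log k}k,\qquad z_k^N=\frac{2-\sin\log k}k,\qquad w_{k+1}=P\Bigl(w_k-\frac{2\sin\log k}{\alpha k}\Bigr),$$

where $P$ is the projection onto $[-1,1]$ and $w_{k_0}=0$.

Since $|\cos t|/(2\pm\sin t)\le1/\sqrt3$, logarithmic differentiation shows that $y_k-y_{k+1}$ and $z_k-z_{k+1}$ are positive and of order $k^{-1-1/N}$. The partial derivatives $\partial_2f(x^k)$ and $\partial_3f(x^k)$ are of order $k^{-1+1/N}$. For large $k_0$, the numbers

$$\lambda_k=\frac{\partial_2f(x^k)}{y_k-y_{k+1}}-\alpha,\qquad\lambda_k'=\frac{\partial_3f(x^k)}{z_k-z_{k+1}}-\alpha$$

are therefore positive and of order $k^{2/N}=k^{2-2\theta}$. Take

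$$h_k(u)=\frac{\lambda_k}2(u_1+y_k)_+^2+\frac{\lambda_k'}2(u_2+z_k)_+^2.$$

The subproblem splits into three scalar problems, whose solutions are $w_{k+1}$, $y_{k+1}$ and $z_{k+1}$. So $\{x^k\}$ is a run of Algorithm 1, and (3) holds with $K_k=O(k^{2-2\theta})$.

On the range $j\pi\le\log k<(j+1)\pi$, the terms $2\sin(\log k)/(\alpha k)$ have one sign, and their sum is $(-1)^j4/\alpha+o(1)$. Suppose that $w_k$ converges to a limit greater than $-1$. Then the projection is inactive on these ranges for large even $j$. So $w_k$ falls by $4/\alpha+o(1)$ on each of them, which is a contradiction. A limit equal to $-1$ is excluded in the same way, using odd $j$. $\square$

## 5. Conclusions

For coercive KL problems, we replaced the common Lipschitz constant in the convergence theorem for the PL-ICMM by the criterion (C). The majorizers may be nonsmooth, their error constants may be unbounded, and some of them may satisfy no error bound at all. Under (C), the iterates have finite length and converge to a critical point at the rates (9).

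The criterion is exact in the worst case over each class of problems with a given normalized desingularizing function. An individual problem may still converge when (C) fails. For KL exponents below $\nu/(1+\nu)$, the condition of Corollary 1(b) remains sufficient, but we do not claim that it is necessary. For separable majorizers, we proved sharpness only of the power threshold, for $\nu=1$ and $\theta=1-1/N$. Whether the full series criterion is necessary for that subclass remains open.
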